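\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\newcommand{\cco}{\overline{\co}}

\title{A Short Proof of the Nonlinear Separation Theorem\\ for Co-Radiant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the theorem of Garc\'ia-Casta\~no and Melguizo-Padial on
separating two co-radiant sets in a normed space by a set of Bishop--Phelps
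type. We derive it directly from the Hahn--Banach theorem, with no conic
neighbourhoods or perturbation estimates. The argument also removes two
hypotheses: the first set need not have a norm base for the converse
implication, and the second set may approach the origin. We then deduce the
companion separation results and the associated optimality conditions in
vector optimization.
\end{abstract}

\section{Introduction}

Approximate solutions of a vector optimization problem can be defined in many
ways. Guti\'errez, Jim\'enez and Novo \cite{GJN} brought the usual definitions
together by letting a co-radiant set play the role of the ordering cone.
Scalarizing such solutions calls for functions that separate co-radiant sets.
For cones, separation by functions of the form $f-\alpha\|\cdot\|$, with $f$
linear, was developed by Kasimbeyli \cite{Kas} and later in
\cite{GMP,GKT,GGMT}. For co-radiant sets, a finite-dimensional result appeared
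in \cite{SPKB}, and Garc\'ia-Casta\~no and Melguizo-Padial
\cite[Theorem~4.1]{GM} obtained a theorem valid in every normed space. Their
proof combines the cone separation theorem of \cite{GMP} with seven auxiliary
results (Lemmas 3.4, 3.7, 4.3, 4.4 and Propositions 3.8, 3.9, 4.2 of
\cite{GM}). The same authors have since treated the larger class of regular
co-radiant sets, by reduction to the case of a norm base \cite{GMreg}, and the
separation of points from co-radiant sets by other families of functions
\cite{GMfine}. We know of no earlier simplification of the proof in \cite{GM}.

In this note we prove the whole of \cite[Theorem~4.1]{GM}, taking for granted
only the strict separation of a point from a closed convex set. The saving
comes from three changes. First, \cite{GM} shows that the separating level is
positive by enlarging one cone to a conic neighbourhood, proving that the
separation property survives, and perturbing an almost minimizing point. We
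keep instead the numerical gap supplied by Hahn--Banach, and positivity becomes
a single inequality. Second, the boundaries of a co-radiant set and of its cone
are compared in \cite{GM} sphere by sphere, through a case analysis. It is
enough to notice that the two sets agree on an open set. Third, for the
converse we go to infinity along a ray, whereas \cite{GM} cuts both sets by a
common sphere and reformulates the separation property there. This last change
is what removes one of the norm base assumptions.

Section~\ref{s:not} sets the notation. Section~\ref{s:pre} proves the two
elementary facts that we use, both known in essence. Section~\ref{s:sep} begins
with the main theorem and its proof, and continues with the other separation
results of \cite{GM}; one of these needs an adjusted hypothesis, after which it
becomes an equivalence. Section~\ref{s:opt} gives the application to
$\varepsilon$-efficient points.

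\section{Notation and Basic Terminology}\label{s:not}

In what follows $X$ is a real normed space with origin $0_X$, closed unit ball
$B_X$ and unit sphere $S_X$, and $S_{X^*}$ is the unit sphere of its dual. The
symbols $\inte$, $\bd$, $\co$ and $\cco$ stand for interior, boundary, convex
hull and closed convex hull. A cone is a nonempty set stable under
multiplication by nonnegative scalars; it need not be convex or closed. We put
$\cone(A):=\{ta: t\ge0,\ a\in A\}$. If $K$ is a cone and $t>0$, then
$t\bd(K)=\bd(K)$, since $x\mapsto tx$ is a homeomorphism of $X$ preserving $K$.

A set $\cC$ with $\emptyset\ne\cC\ne X$ is \emph{co-radiant} if
$t\cC\subset\cC$ for all $t\ge1$. For $\eta,t>0$ we write
\[
\cC(\eta):=\eta\cC,\qquad \cC_t:=\cC\cap tS_X,\qquad
d_{\cC}:=\inf_{y\in\cC}\|y\|.
\]

Once $f\in S_{X^*}$ has been chosen, we set
\[
\varphi_\alpha(x):=f(x)-\alpha\|x\|\qquad(x\in X,\ \alpha>0).
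\]
Each $\varphi_\alpha$ is continuous, concave and positively homogeneous, and
$\varphi_\alpha(x)\le\|x\|$. For $x\neq0_X$, the value $\varphi_\alpha(x)$ is
strictly decreasing in $\alpha$.

\section{Two Preliminary Results on Cones and Co-Radiant Sets}\label{s:pre}

We first recall the separation property and express it by linear inequalities.

\begin{defi}[\cite{GMP}]
A pair of cones $(C,K)$ has the \emph{strict separation property} (SSP) if
$0_X\notin\overline{P-Q}$, where
\[
P:=\co(C\cap S_X),\qquad Q:=\co\big((\bd(K)\cap S_X)\cup\{0_X\}\big).
\]
\end{defi}

The next lemma is a form of \cite[Theorem~3.1]{GMP}. Its proof is the standard
Hahn--Banach step of cone separation; compare \cite{Kas,GKT} and
\cite[Proposition~2.1]{GGMT}.

\begin{lemma}\label{l:HB}
Let $C\neq\{0_X\}$ and $K$ be cones in $X$. Then $(C,K)$ has the SSP if and
only if there are $f\in S_{X^*}$ and $0<a<b$ such that
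\begin{equation}\label{e:gap}
f(x)\le a\|x\|\quad\text{on }\bd(K),\qquad f(x)\ge b\|x\|\quad\text{on }C.
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity and linearity, \eqref{e:gap} says that $f\le a$ on $Q$ and
$f\ge b$ on $P$. This gives $f\ge b-a>0$ on $\overline{P-Q}$, hence the SSP.
Conversely, separating $0_X$ from the nonempty closed convex set
$\overline{P-Q}$ gives $f\in S_{X^*}$ with $\sup_Qf<\inf_Pf$. Take $a<b$
strictly between these two numbers; then $a>0$ because $0_X\in Q$.
\end{proof}

\begin{defi}[\cite{SPKB,GM}]
Let $\cK$ be co-radiant and $t>0$. The section $\cK_t$ is a \emph{norm base} of
$\cK$ if each point of $\cK$ is a positive multiple of a point of $\cK_t$. When
such radii $t$ exist, $I_{\cK}$ denotes their infimum.
\end{defi}

Far from the origin, a set with a norm base coincides with its cone. This was
observed in \cite[Lemma~3.7]{GM} and \cite[Proposition~2.5]{GMreg}. The
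statement about boundaries requires no further work.

\begin{lemma}\label{l:far}
Let $\cK\subset X$ be a co-radiant set with a norm base, $K:=\cone(\cK)$, and
$\eta>0$. If $\|x\|>\eta I_{\cK}$, then
\[
x\in\cK(\eta)\iff x\in K,\qquad\text{and}\qquad
x\in\bd(\cK(\eta))\iff x\in\bd(K).
\]
\end{lemma}

\begin{proof}
Clearly $\cK(\eta)\subset K$. If $x\in K$ and $\|x\|>\eta I_{\cK}$, choose a
norm base $\cK_t$ with $\eta t<\|x\|$. Then $x=\mu k$ with $k\in\cK_t$ and
$\mu=\|x\|/t>\eta$, so $x/\eta=(\mu/\eta)k\in\cK$. Thus $\cK(\eta)$ and $K$
agree on the open set $\{x:\|x\|>\eta I_{\cK}\}$. Two sets that agree on an
open set have the same boundary points in it.
\end{proof}

\section{Separation of Co-Radiant Sets}\label{s:sep}

We come to the main theorem. It says that the SSP for the generated cones is
exactly what is needed to place a level surface $\{\varphi_\alpha=\lambda\}$
between $\cco(\cC)$ and $\bd(\cK(\eta))$, for an interval of values of $\alpha$
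and all small $\eta$.

\begin{theo}\label{t:main}
Let $\cC$ and $\cK$ be co-radiant sets in a normed space $X$. Suppose that
$d_{\cC}>0$ and that $\cK$ has a norm base. Then (i) and (ii) below are
equivalent.
\begin{itemize}
\item[(i)] $(\cone(\cC),\cone(\cK))$ has the SSP.
\item[(ii)] For some $f\in S_{X^*}$ and $0<\alpha_1<\alpha_2$,
\begin{itemize}
\item[(a)] the number
$\lambda:=\inf\{f(y)-\alpha\|y\|:y\in\cC,\ \alpha\in(\alpha_1,\alpha_2)\}$ is
positive;
\item[(b)] whenever $\eta>0$ and $\eta I_{\cK}<\lambda$, one has
\begin{equation}\label{e:sep}
f(y')-\alpha\|y'\|<\lambda<f(y)-\alpha\|y\|
\end{equation}
for all $\alpha\in(\alpha_1,\alpha_2)$, $y'\in\bd(\cK(\eta))$ and
$y\in\cco(\cC)$.
\end{itemize}
\end{itemize}
\end{theo}

\begin{proof}
Put $C:=\cone(\cC)$ and $K:=\cone(\cK)$. Taking the infimum over $\alpha$ first
shows that the number in (a) is $\lambda=\inf_{\cC}\varphi_{\alpha_2}$.

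(i)$\Rightarrow$(ii). Take $f,a,b$ as in \eqref{e:gap}, and any
$a<\alpha_1<\alpha_2<b$. Then (a) holds, because
\[
\lambda\ge(b-\alpha_2)\,d_{\cC}>0.
\]
Let $\alpha\in(\alpha_1,\alpha_2)$. The set $\{\varphi_{\alpha_2}\ge\lambda\}$
is closed and convex, contains $\cC$, and omits $0_X$. Hence
$\varphi_\alpha(y)>\varphi_{\alpha_2}(y)\ge\lambda$ for every $y\in\cco(\cC)$,
which is the right-hand inequality in \eqref{e:sep}. For the left-hand one, let
$\varphi_\alpha(x)\ge\lambda$. Then $f(x)>a\|x\|$, so $x\notin\bd(K)$. Also
$\|x\|\ge\lambda>\eta I_{\cK}$, so $x\notin\bd(\cK(\eta))$ by
Lemma~\ref{l:far}.

(ii)$\Rightarrow$(i). By (a), $f\ge\alpha_2\|\cdot\|$ on $\cC$, and hence on
$C$. Fix $\alpha$ and $\eta$ as in (b), and let $x\in\bd(K)\setminus\{0_X\}$.
For all large $t$, Lemma~\ref{l:far} gives $tx\in\bd(\cK(\eta))$, so
$\varphi_\alpha(x)<\lambda/t$. Letting $t\to\infty$ yields
$f(x)\le\alpha\|x\|$. Thus \eqref{e:gap} holds with $a=\alpha$ and
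$b=\alpha_2$, and Lemma~\ref{l:HB} gives the SSP.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} contains \cite[Theorem~4.1]{GM}. That statement also
assumes $d_{\cK}>0$, in which case $I_{\cK}\ge d_{\cK}>0$ and our condition on
$\eta$ is the one used there, $0<\eta<\lambda/I_{\cK}$. It further assumes, for
(ii)$\Rightarrow$(i), that $\cC$ has a norm base. The hypothesis $d_{\cC}>0$
cannot be dropped, since $\lambda\le d_{\cC}$.
\end{remark}

The remainder of the paper draws consequences. To decide on which side of
$\bd(\cK(\eta))$ the separating set lies, we use connectedness, as in
\cite{GM}. The next two statements contain \cite[Corollary~4.5]{GM} and
\cite[Theorem~4.6]{GM}, respectively.

\begin{cor}\label{c:side}
Suppose that assertion (ii) of Theorem~\ref{t:main} holds, and let $\alpha$ and
$\eta$ be as in (b). The set $H:=\{\varphi_\alpha\ge\lambda\}$, which contains
$\cco(\cC)$, lies in $\inte(\cK(\eta))$ if
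$\cco(\cC)\cap\cone(\cK)\ne\emptyset$, and in $\inte(X\setminus\cK(\eta))$
otherwise.
\end{cor}

\begin{proof}
The set $H$ is convex and misses $\bd(\cK(\eta))$, so it lies in one of the two
disjoint open sets named. If $z\in\cco(\cC)\cap\cone(\cK)$, then $z\in H$, so
$z\neq0_X$ and $tz\in H\cap\cK(\eta)$ for large $t$. This forces the first
inclusion. Conversely, the first inclusion implies
$\cco(\cC)\subset\cone(\cK)$.
\end{proof}

\begin{theo}\label{t:nested}
If, in addition to the hypotheses of Theorem~\ref{t:main},
$\cco(\cC)\cap\cone(\cK)\ne\emptyset$, then the equivalence stated there
remains true with $X\setminus\inte(\cK(\eta))$ in place of $\bd(\cK(\eta))$.
\end{theo}

\begin{proof}
By Corollary~\ref{c:side}, assertion (ii) implies that
$\varphi_\alpha<\lambda$ outside $\inte(\cK(\eta))$. The modified assertion
implies (ii) because $\bd(\cK(\eta))\subset X\setminus\inte(\cK(\eta))$.
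\end{proof}

When $\cK$ has no norm base, one can work with a section $\cK_n$ instead. This
idea is taken from \cite[Theorem~4.9]{GM}. We adjust the intersection
hypothesis of that result (see Example~\ref{x:rays}) and add a converse.

\begin{theo}\label{t:general}
For co-radiant sets $\cC,\cK\subset X$ with $d_{\cC}>0$, the two assertions
below are equivalent.
\begin{itemize}
\item[(i)] For some $n\in\mathbb N$, the set $\cco(\cC)$ meets $\cone(\cK_n)$
and $(\cone(\cC),\cone(\cK_n))$ has the SSP.
\item[(ii)] There are $f\in S_{X^*}$, $0<\alpha_1<\alpha_2$ and $0<\eta\le1$
such that $\lambda:=\inf_{\cC}\varphi_{\alpha_2}>0$ and \eqref{e:sep} holds for
all $\alpha\in(\alpha_1,\alpha_2)$, $y'\in X\setminus\inte(\cK(\eta))$ and
$y\in\cco(\cC)$.
\end{itemize}
\end{theo}

\begin{proof}
(i)$\Rightarrow$(ii). The co-radiant set
$\cL:=\{tk:t\ge1,\ k\in\cK_n\}\subset\cK$ has norm base $\cK_n$ and generates
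$\cone(\cK_n)$. Apply Theorem~\ref{t:nested} to $\cC$ and $\cL$, choose
$0<\eta\le1$ with $\eta I_{\cL}<\lambda$, and use
$\inte(\cL(\eta))\subset\inte(\cK(\eta))$.

(ii)$\Rightarrow$(i). Fix $\alpha_1<\alpha<a<\alpha_2$ and $n\in\mathbb N$ with
$\eta n(a-\alpha)\ge\lambda$. If $u\in S_X$ and $f(u)>a$, then
$\varphi_\alpha(\eta nu)>\lambda$, so $\eta nu\in\cK(\eta)$ and $nu\in\cK_n$.
Hence the open set $\{\varphi_a>0\}$, which contains $\cco(\cC)$, lies in
$\cone(\cK_n)$. It follows that $f\le a\|\cdot\|$ on $\bd(\cone(\cK_n))$. Since
$f\ge\alpha_2\|\cdot\|$ on $\cone(\cC)$, Lemma~\ref{l:HB} gives the SSP.
\end{proof}

In \cite[Theorem~4.9]{GM} the intersection hypothesis is
$\cco(\cC)\cap\cK\ne\emptyset$. This implies ours for all sufficiently large
$n$, which is the situation described in the text preceding that theorem. For
an arbitrary $n$, as its statement allows, it is not enough.

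\begin{example}\label{x:rays}
In the Euclidean plane with its standard basis $e_1,e_2$, let
$\cC:=\{te_2:t\ge2\}$ and $\cK:=\cC\cup\{te_1:t\ge1\}$. Then
$d_{\cC}d_{\cK}>0$, $\cC\subset\cK$ and $\cK_1=\{e_1\}$. The pair
$(\cone(\cC),\cone(\cK_1))$ has the SSP, since $e_2$ is not on the segment
$[0_X,e_1]$. But every $\cK(\eta)$ has empty interior, so assertion (ii) of
Theorem~\ref{t:general} fails for $y=y'=2e_2$.
\end{example}

\begin{remark}
The proof of Theorem~\ref{t:main} also applies to the regular sets of
\cite{GMreg}, without inner approximating sequences. Let $0_X\notin\cK$,
$K:=\cone(\cK)$, and let $\Sigma_\delta$ consist of the positive multiples of
the points $v+w$ with $v\in\bd(K)\cap S_X$ and $\|w\|<\delta$. The co-radiant
set $\cK$ is \emph{regular} if, for each $\delta>0$, the set
$\cK\setminus\Sigma_\delta$ is empty or has a norm base.

Assume this, together with $d_{\cC}>0$ and the SSP for $(\cone(\cC),K)$. Choose
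$f$ and $a<\alpha_1<\alpha_2<b\le1$ as before, and put
$\delta:=(\alpha_1-a)/2$ and $\cL:=\cK\setminus\Sigma_\delta$. The function
$\varphi_{\alpha_1}$ is $2$-Lipschitz and at most $-2\delta$ on
$\bd(K)\cap S_X$, so it is nonpositive on $\Sigma_\delta$. Therefore
$K\cap\{\varphi_{\alpha_1}>0\}\subset\cone(\cL)$. Let $r:=I_{\cL}$, or $r:=0$
if $\cL$ is empty. By Lemma~\ref{l:far} applied to $\cL$ (trivially, if $\cL$
is empty), the sets $K$ and $\cK(\eta)$ agree on the open set
$\{x:\varphi_{\alpha_1}(x)>0,\ \|x\|>\eta r\}$. This open set contains
$\{\varphi_\alpha\ge\lambda\}$ when $\alpha>\alpha_1$ and $\eta r<\lambda$. So
the proof of (i)$\Rightarrow$(ii) goes through with $r$ in place of $I_{\cK}$.
\end{remark}

\section{Optimality Conditions for Approximate Solutions}\label{s:opt}

We close with the application for which the separation theorems were designed.
Given $A\subset X$, a co-radiant set $\cC$ and $\varepsilon>0$, the set of
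\emph{$\varepsilon$-efficient points} of $A$ \cite{GJN,GM} is
\[
AE(A,\cC,\varepsilon):=
\{x_0\in A:(A-x_0)\cap(-\cC(\varepsilon))\subset\{0_X\}\}.
\]
The scalarizing function is the sublinear map
$p_{f,\alpha}(x):=f(x)+\alpha\|x\|=-\varphi_\alpha(-x)$. The deduction below
follows that of \cite[Theorems~5.5 and~5.11]{GM}.

\begin{theo}\label{t:opt}
Let $\cC,\cK\subset X$ be co-radiant sets with $d_{\cC}>0$ that satisfy
assertion (i) of Theorem~\ref{t:general}, and take
$f,\alpha_1,\alpha_2,\lambda,\eta$ from its assertion (ii). If $A\subset X$,
$\varepsilon>0$, $\alpha\in(\alpha_1,\alpha_2)$ and
$x_0\in AE(A,\cK(\eta),\varepsilon)$, then
\begin{itemize}
\item[(i)] $p_{f,\alpha}(x-x_0)>-\lambda\varepsilon$ for every $x\in A$;
\item[(ii)] every $z\in A$ with $p_{f,\alpha}(z-x_0)\le0$ belongs to
$AE(A,\cC,\varepsilon)$.
\end{itemize}
\end{theo}

\begin{proof}
(i) If the inequality failed at $x\in A$, then
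$\varphi_\alpha((x_0-x)/\varepsilon)\ge\lambda$. So $(x_0-x)/\varepsilon$ would
be a nonzero point of $\cK(\eta)$, contrary to the choice of $x_0$.

(ii) If $x\in A$ and $z-x\in\cC(\varepsilon)$, then
$p_{f,\alpha}(x-x_0)\le p_{f,\alpha}(x-z)+p_{f,\alpha}(z-x_0)
<-\lambda\varepsilon$ by \eqref{e:sep}, contrary to (i).
\end{proof}

\begin{remark}
To recover \cite[Theorem~5.11]{GM}, take
$\cK:=\{ty:t\ge1,\ y\in\cC+\delta B_X\}$ with $0<\delta<d_{\cC}$. The
hypotheses there are that $\cC_n\ne\emptyset$ and that
$(\cone(\cC),\cone(\cK_n))$ has the SSP. Since
$\cC_n\subset\cco(\cC)\cap\cK_n$, they imply assertion (i) of
Theorem~\ref{t:general}. The bound $\alpha_2\le1$ stated there follows from
$\lambda>0$ and $f\in S_{X^*}$.
\end{remark}

\end{document}
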